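\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}

\title{Leakage Between Two Asynchronous Agents in Finite-State Systems:
Bounded, Logarithmic, or Linear}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two agents observe a finite Markov chain. Each remembers all that it has seen,
but neither has a clock. Halpern and O'Neill's run-based probabilistic secrecy
asks that their views be independent. We classify the ways in which this can
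fail in the long run. If the chain is strongly connected, then the mutual
information between the agents' first $n$ observations is bounded, or equals
$\frac12\log n+O(1)$, or grows linearly. All three cases occur, and the
coefficient $\frac12$ does not depend on the system. The logarithmic case needs
both asynchrony and irreversibility: a chain in this case leaks only a bounded
amount when it is run backward. Without strong connectivity, sublinear leakage
equals $\frac{\vartheta}{2}\log n+O(1)$, where $\vartheta$ is the probability
of ending up in a component of the logarithmic kind.
\end{abstract}

\section{Introduction}

Since Shannon (1949), perfect secrecy has meant probabilistic independence.
Halpern and O'Neill (2003) extended this idea to agents who make observations
over time. Their \emph{run-based probabilistic secrecy} is suited to
asynchronous systems, because it compares what two agents ever see and does not
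require the observations to be simultaneous. Few systems satisfy it exactly.
One of the weakenings that they propose is to bound the mutual information
between the agents' local states. For a system that runs forever, the first
question is then how this information grows. Does a small flaw cost a few bits
in total, or does it keep on leaking?

Asynchrony makes the question hard. Without a clock, there is no fixed
correspondence between the observations of one agent and those of the other.
The alignment of the two views is hidden, it drifts, and the evidence supplied
by different alignments can cancel. Even for the deletion channel with uniform
inputs, linear growth at every deletion probability below one was proved only
recently (Jeong and Pernice 2026). A standard subadditivity argument shows that
sublinear growth is $O(\log n)$. It does not say whether a system of rate zero
leaks finitely much, or which intermediate behaviors are possible.

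In this paper we answer these questions for all finite Markov chains observed
by two agents. Let $\Lambda(n)$ be the mutual information between the first $n$
observations of each. For a strongly connected chain there are exactly three
possibilities:
\[
\Lambda(n)=O(1),\qquad \Lambda(n)=\tfrac12\log n+O(1),\qquad
\Lambda(n)\sim\rho n\ \text{ with }\rho>0 .
\]
Thus no such system leaks $\log\log n$ bits, or $\frac14\log n$ bits, or
$\log n$ bits. We make no assumption of aperiodicity, positive noise, or
stability of the agents' beliefs.

The middle case is a new kind of failure of secrecy. It occurs in a three-state
system where each agent sees only fair coin flips, and which is perfectly
secret when time is reversed. This dependence on the direction of time is
unavoidable: every strongly connected system of rate zero has bounded leakage
in at least one of the two directions.

The proof studies pairs of runs that explain the same observations. We show
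that if two explanations can drift far apart with non-negligible weight, then
the distance between them behaves like an unbiased random walk. Such a walk
stays positive for $n$ steps with probability of order $n^{-1/2}$, which is the
source of the coefficient. Leakage is logarithmic exactly when explanations can
drift apart in this way in forward time but cannot do so in reversed time.

Our results concern Shannon information, and two agents whose behavior is fixed
and is part of the chain. We do not optimize over an adversary's protocols, and
we give no algorithm for deciding which case holds.

Section~\ref{sec:model} describes the systems that we study, and
Section~\ref{sec:leak} states the classification. Section~\ref{sec:zero}
analyzes systems of rate zero. Section~\ref{sec:related} discusses earlier
work, and Section~\ref{sec:concl} lists some open questions. The main example
is analyzed in the appendix, which also contains most of the proofs.

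\section{Secrecy and Finite-State Systems}\label{sec:model}

There are two agents, $H$ and $L$, with disjoint finite alphabets. A
\emph{machine} $\G$ has a finite set $Q$ of states, a start state, and finitely
many transitions. Each transition has a source, a target, and a positive
probability, and it shows each agent either one symbol or nothing. The
probabilities of the transitions leaving a state sum to one. A \emph{run} is an
infinite path from the start state.

An agent's local state is the word that it has been shown so far. It therefore
has perfect recall, but it does not notice steps that show it nothing.
Finite-state randomized protocols and schedulers can be built into the machine,
with an agent's own inputs counted among its observations.

Let $X$ and $Y$ be the complete \emph{views} of $H$ and $L$ in a random run.
The runs through an information set of $H$ are those in which $X$ has a given
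prefix, and likewise for $L$. By the characterization in Section~4.1 of Halpern
and O'Neill (2003), $H$ maintains run-based probabilistic secrecy with respect
to $L$ exactly when $X$ and $Y$ are independent.

A machine is \emph{strongly connected} if every state can be reached from every
other. It then has a stationary distribution $\pi$. Its \emph{reversal} $\G^*$
replaces each transition from $p$ to $q$ of probability $a$ by one from $q$ to
$p$ of probability $a\pi(p)/\pi(q)$ that shows the same symbols.

Logarithms are to base 2. The letters $C$ and $c$ denote positive constants
that may depend on the machine and may change from line to line.

\section{Leakage in Finite-State Systems}\label{sec:leak}

\subsection{Defining Leakage}

\begin{definition}
The \emph{leakage} of $\G$ is $\Lambda_\G(n)=I(X^n;Y^n)$, where $X^n$ and $Y^n$
are the first $n$ symbols of the views (or all of them, if there are fewer).
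\end{definition}

We omit $\G$ when it is clear. Leakage is nondecreasing, and it is identically
zero exactly when secrecy holds. If it is bounded, then $I(X;Y)<\infty$, and
the chain rule gives
\[
I(X;Y\mid X^k,Y^k)\le I(X;Y)-\Lambda(k)\longrightarrow0 .
\]
Secrecy can then be restored for all time, to any desired accuracy, by
declassifying finitely many observations. If leakage is unbounded, it stays
unbounded after any finite declassification.

The following facts are elementary. The argument for (b) is of the kind used by
Dobrushin (1967).

\begin{proposition}\label{pro:rate}
Let $\G$ be strongly connected.
\begin{itemize}
\item[(a)] Changing the start state changes $\Lambda(n)$ by $O(1)$.
\item[(b)] The \emph{rate} $\rho=\lim\Lambda(n)/n$ exists and is the same for
$\G$ and $\G^*$. If $\rho=0$, then $\Lambda(n)=O(\log n)$.
\end{itemize}
\end{proposition}

One might expect that a system which keeps returning to its start state either
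leaks at a positive rate or eventually stops leaking. This is false.

\begin{example}\label{xam:log}
A machine repeats the following round, using fresh fair bits $a,b,x$. First it
shows $a$ to $H$ if $b=0$, and to $L$ if $b=1$. Then it shows $x$ to $H$ and
$x\oplus b$ to $L$. Three states suffice. The reversal of this machine
maintains secrecy, but the machine itself has unbounded leakage; see
Appendix~\ref{app:xam}.
\end{example}

\subsection{Classifying Leakage}

\begin{theorem}\label{thm:main}
For every strongly connected machine $\G$, exactly one of the following holds:
\begin{itemize}
\item[(a)] $\Lambda(n)=O(1)$;
\item[(b)] $\Lambda(n)=\frac12\log n+O(1)$;
\item[(c)] $\Lambda(n)/n$ converges to a positive limit.
\end{itemize}
All three cases occur. If $\G$ satisfies (b), then $\G^*$ satisfies (a).
Case (b) is impossible if the difference between the numbers of symbols shown
to the two agents is bounded over all paths.
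\end{theorem}

In particular, a machine that is synchronous, or is its own reversal, has
bounded or linear leakage. The theorem also settles machines that are not
strongly connected. A \emph{bottom component} is a strongly connected set of
states that no transition leaves.

\begin{corollary}\label{cor:general}
For every machine, either $\Lambda(n)/n$ converges to a positive limit, or
$\Lambda(n)=\frac{\vartheta}{2}\log n+O(1)$, where $\vartheta$ is the
probability of reaching a bottom component that satisfies (b).
\end{corollary}

\subsection{A Normal Form}

Call a transition an \emph{$H$-step} if it shows a symbol to $H$, and let $Q_H$
be the set of targets of $H$-steps. For a nonempty word $u$ in $H$'s alphabet,
let $M_u(p,q)$ be the probability that, from state $p$, $H$'s view begins with
$u$ and the machine is in $q$ just after showing the last symbol of $u$. A
\emph{marker} for $H$ is a word $w$ such that the support of $M_w$ in
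$Q_H\times Q_H$ is a nonempty Cartesian product. The same definitions apply to
$L$. Seeing a marker limits the influence of earlier observations on an agent's
beliefs; the condition is due to Kaijser (1975).

\begin{definition}
A machine is \emph{normal} if it is strongly connected, every transition shows
a symbol to exactly one agent, and each agent has a marker.
\end{definition}

Markers need not exist. However, we can create them by giving each agent a
bounded amount of extra information.

\begin{proposition}\label{pro:normal}
If $\G$ is strongly connected and shows symbols to both agents, then there is a
normal machine $\G_1$ with $\Lambda_{\G_1}=\Lambda_\G+O(1)$ and
$\Lambda_{\G_1^*}=\Lambda_{\G^*}+O(1)$. The reversal of a normal machine is
normal.
\end{proposition}

\section{Leakage in Systems of Rate Zero}\label{sec:zero}

Throughout this section, $\G$ is normal and has rate zero. The same is then
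true of $\G^*$.

\subsection{Counting Alignments}

For a finite path $\gamma$, let $P(\gamma)$ be the product of its transition
probabilities, and let $X(\gamma)$ and $Y(\gamma)$ be the words that it shows.
Let $P_q(x,y)$ be the probability that the views begin with $x$ and $y$ when
the machine starts in $q$. Its marginals are $P_q(x)$ and $P_q(y)$. Let
$\Gamma_{pq}(x,y)$ be the total probability of the paths from $p$ to $q$ that
show exactly $x$ and $y$.

Let $\lambda(x)$ be the probability that, just after an $H$-step of the
stationary machine, $H$'s next symbols form $x$. Define $\lambda(y)$ similarly.
Every state can be reached from $Q_H$ without an $H$-step, so
\begin{equation}\label{eq:sub}
P_q(x)\le C\lambda(x),\qquad \lambda(xx')\le C\lambda(x)\lambda(x'),
\end{equation}
and likewise for $L$. Sums over words range over those with $\lambda>0$.

A \emph{$b$-cover} of $(x,y)$ is a path of length $|x|+|y|+b$ whose views begin
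with $x$ and $y$. Let $t^b_p(x,y)$ be the total probability of the $b$-covers
that start at $p$. If we allow a slack of $b$ symbols at both ends, we get
\[
T_b(x,y)=\sum_{p,q}\ \sum_{|u|+|v|=b}\ \sum_{|u'|+|v'|=b}
\pi(p)\,\Gamma_{pq}(uxu',\,vyv').
\]
There are $(b+1)^2$ ways to divide the slack between the agents. Nevertheless,
rate zero forces a bound that is linear in $b$, for every pair of words.

\begin{proposition}\label{pro:flux}
For all $x$, $y$, and $b\ge0$, we have
$T_b(x,y)\le C(b+1)\lambda(x)\lambda(y)$. The same bound holds for
$t^b_p(x,y)$, and $\Gamma_{pq}(x,y)\le C\lambda(x)\lambda(y)$.
\end{proposition}

\begin{corollary}\label{cor:upper}
$\Lambda(n)\le\frac12\log n+O(1)$.
\end{corollary}

\subsection{Competing Explanations}

\begin{definition}\label{dfn:fork}
A \emph{fork} of length $k$ from $p$ is a pair $(\gamma,\gamma')$ of $k$-step
paths from $p$ such that, for some words $u$ and $v$,
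\[
x:=X(\gamma)=X(\gamma')u,\qquad y:=Y(\gamma')=Y(\gamma)v .
\]
Its \emph{gap} is $|u|=|v|$. If $\gamma$ ends in $q$ and $\gamma'$ in $q'$, its
\emph{weight} is
\[
\omega=\frac{P(\gamma)P_q(v)\cdot P(\gamma')P_{q'}(u)}{\lambda(x)\lambda(y)} .
\]
Let $W_{p,k}(d)$ be the total weight of the forks of length $k$ from $p$ with
gap $d$. The machine is \emph{confined} if $\sup_{p,k}W_{p,k}(d)=O(d^{-3})$ as
$d\to\infty$. Otherwise it is \emph{spreading}.
\end{definition}

The two paths of a fork explain the same observations with different
alignments. The path $\gamma$ is ahead in $H$'s view and still has to show $v$
to $L$, while $\gamma'$ is ahead in $L$'s view and still has to show $u$ to
$H$. In a confined machine the views nearly determine the alignment. To state
the consequence that we need, define, for a path $\gamma$ from $p$ to $q$,
\[
g(\gamma)=\frac{\Gamma_{pq}(X(\gamma),Y(\gamma))}
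{\lambda(X(\gamma))\,\lambda(Y(\gamma))}.
\]

\begin{proposition}\label{pro:confined}
If $\G$ is confined, then $\Lambda_\G$ is bounded. Moreover, in both $\G$ and
$\G^*$, a random path $\gamma$ of any fixed length from any state satisfies
$\Pr(g(\gamma)\le\epsilon)\le C\epsilon^c$ for all $\epsilon>0$.
\end{proposition}

The next result is the heart of the proof. A \emph{double $b$-cover} from $p$
is a tuple $(x,y,\gamma,\gamma')$ in which $\gamma$ and $\gamma'$ are
$b$-covers of $(x,y)$ from $p$. Its \emph{size} is $|x|+|y|$, and its
\emph{weight} is $P(\gamma)P(\gamma')/(\lambda(x)\lambda(y))$. The two paths
\emph{meet at position $s$} at a given time if both have then shown $H$ exactly
$s$ symbols. The double cover is \emph{$k_0$-separated} if $x$ is nonempty and,
from time $k_0$ on, the paths never meet at a position less than $|x|$.

\begin{proposition}\label{pro:spreading}
If $\G$ is spreading, then there are a state $p$ and constants $k_0,A,c>0$ such
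that, for all large $N$ and all $b\ge A\sqrt N$, the $k_0$-separated double
$b$-covers from $p$ of size at most $3N$ have total weight at least $cN$.
\end{proposition}

The reason is that the two paths can be generated by a feedback process, in
which each reads the symbols written earlier by the other. Rate zero implies
that a corrected version of the gap is a martingale. The paths therefore stay
apart for $N$ steps with weight of order $N^{-1/2}$, and there are about
$N^{3/2}$ choices for the lengths of $x$ and $y$.

\subsection{Characterizing Logarithmic Leakage}

\begin{theorem}\label{thm:char}
Let $\G$ be normal and of rate zero. If $\G$ is spreading and $\G^*$ is
confined, then $\Lambda_\G(n)=\frac12\log n+O(1)$. In all other cases
$\Lambda_\G$ is bounded.
\end{theorem}

If $\G^*$ is spreading, then many alignments of the past lead into the same
present. Any leakage in the future is counted once for each of them, and
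Proposition~\ref{pro:flux} forces it to be bounded. If $\G^*$ is confined and
$\G$ is spreading, then at every time scale $n$ there is a constant probability
that the true run has about $\sqrt n$ competitors of comparable weight. We then
amplify this probability over successive scales.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the rate is positive, we have (c), and if one agent sees nothing, we have
(a). Otherwise Propositions~\ref{pro:rate} and~\ref{pro:normal} let us assume
that $\G$ is normal and of rate zero. Theorem~\ref{thm:char} then gives (a) or
(b). In case (b), $\G=(\G^*)^*$ is spreading, so the same theorem shows that
$\Lambda_{\G^*}$ is bounded. If the numbers of symbols shown to the agents
differ by a bounded amount, this remains so in the normal form constructed in
Appendix~\ref{app:three}. Gaps are then bounded, so the machine is confined.

Showing the agents independent fair bits gives (a), and showing them the same
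fair bits gives (c). Example~\ref{xam:log} has rate zero and unbounded leakage,
so it gives (b).
\end{proof}

\section{Related Work}\label{sec:related}

Millen (1987) and Wittbold and Johnson (1990) related qualitative
information-flow conditions to channel capacity. Biondi et al.\ (2014) study
total leakage and leakage rates for nonterminating Markovian processes. The
closest classification that we know of is due to Mestel (2019). He considers
deterministic synchronous transducers, maximizes min-entropy leakage over the
agents' strategies, and proves that it grows logarithmically or linearly. His
logarithmic term comes from the polynomial growth of antichains in a regular
language, and its coefficient depends on the transducer. Our setting is
probabilistic and asynchronous but has no strategic choices, so neither result
implies the other. In particular, we do not settle his question about
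probabilistic systems.

Hidden alignments are the central difficulty for channels with synchronization
errors (Dobrushin 1967). Jeong and Pernice (2026) prove that uniform inputs
achieve a positive rate on the deletion channel. Their question is whether case
(c) holds for a particular family, whereas our main concern is what can happen
when it does not. A term $\frac12\log n$ is also familiar as the information
that $n$ samples carry about one real parameter (Clarke and Barron 1990). A
strongly connected finite machine has no such persistent parameter.

Several of our tools are borrowed. Forgetting by means of markers rests on
Birkhoff (1957) and Kaijser (1975), and the martingale approximation is due to
Gordin (1969). Analyzing a likelihood ratio through two paths in a common
environment is standard for directed polymers (Bolthausen 1989). There the
environment is independent from site to site. Here every symbol is read by both
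paths, however far apart they are, and we need the assumption of rate zero to
show that this creates no drift. Example~\ref{xam:log} is modeled on coalescing
random walks (Arratia 1979).

\section{Conclusion}\label{sec:concl}

We have classified the long-run growth of mutual information between two
asynchronous agents in a finite Markov chain. In the strongly connected case,
exactly one behavior lies between finite leakage and a positive rate, and it
can occur in only one direction of time. Three questions seem natural.

\begin{itemize}
\item \emph{Verification:} Is it decidable whether leakage is bounded? Our
characterization quantifies over forks of all lengths.
\item \emph{Coalitions:} If several asynchronous agents pool their views, the
gap has more than one dimension. Which growth laws are then possible?
\item \emph{Adversarial systems:} Is there a similar classification of
sublinear leakage when $H$ chooses its protocol so as to maximize it?
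\end{itemize}

\appendix

\section{An Example of Logarithmic Leakage}\label{app:xam}

We verify the claims of Example~\ref{xam:log}. Given the bits $b$, each view is
a sequence of independent fair bits, so the same holds unconditionally.

The reversal, started between rounds, can be simulated from two independent
sequences of fair bits. Read one bit from each. If they agree, read another bit
from $H$'s sequence, and otherwise read another from $L$'s. Then repeat. Hence
the reversal maintains secrecy, and the machine has rate zero.

Now go forward. After $m$ rounds, $j$ of which had $b=0$, the agents have seen
$m+j$ and $2m-j$ symbols. Given any two bit sequences $X$ and $Y$, let the
parent of $(m,j)$ be $(m-1,j-1)$ if $X_{m+j}=Y_{2m-j}$, and $(m-1,j)$
otherwise. Let $D_m$ be the set of $j$ such that $(m,j)$ descends from $(0,0)$.
In a run of the machine, $D_m$ is never empty, since it contains the true $j$.

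Suppose instead that $X$ and $Y$ are independent. If $D_m=\{l,\dots,r\}$, then
$D_{m+1}$ consists of $l+1,\dots,r$, together with $l$ if
$X_{m+1+l}\ne Y_{2m+2-l}$, and $r+1$ if $X_{m+2+r}=Y_{2m+1-r}$. The bits
$Y_{2m+2-l}$ and $X_{m+2+r}$ have larger indices than all other bits of their
sequences examined so far. So the two tests are fair and independent, given the
past. Thus $|D_m|$ is a lazy symmetric random walk, started at 1 and absorbed
at 0. It survives $m$ steps with probability $O(m^{-1/2})$.

The event $D_m\neq\emptyset$ depends only on $X^{2m}$ and $Y^{2m}$. It has
probability 1 under the joint law and $O(m^{-1/2})$ under the product of the
marginals. Therefore $\Lambda(2m)\ge\frac12\log m-O(1)$.

\section{Proofs for Section~\ref{sec:leak}}\label{app:three}

We write $\Ent$ for entropy. Conditioning on a variable $V$, or adjoining it to
one argument, changes mutual information by at most $\Ent(V)$.

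\begin{proof}[Proof of Proposition~\ref{pro:rate}]
(a) Let $V$ be the path up to the first visit to a state $q$. Its length $|V|$
has an exponential tail, so $\Ent(V)<\infty$. Given $V$, the mutual information
differs by at most $C|V|$ from the leakage of the machine started at $q$.

(b) We may assume that both agents see symbols. Cut the run into independent
excursions from the start state. Let $a_m$ be the mutual information between
the two words shown in the first $m$ excursions. Data processing gives
$a_{m+m'}\le a_m+a_{m'}$, so $a_m/m$ has a limit $a$. The words shown in $2m$
excursions can be split into their two halves once we know two lengths, each of
entropy $O(\log m)$. Hence $2a_m\le a_{2m}+O(\log m)$. Iterating gives
$a_m\le am+O(\log m)$.

Let $\ell$ be the larger of the agents' mean numbers of symbols per excursion;
say that it is $H$'s. Fix $\epsilon>0$, and put
$m=\lfloor(1-\epsilon)n/\ell\rfloor$ and $m'=\lceil(1+\epsilon)n/\ell\rceil$.
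Except with exponentially small probability, $m$ excursions show prefixes of
$X^n$ and $Y^n$, and $m'$ excursions show all of $X^n$. Later excursions are
independent of these, so
\[
a_m-O(\log n)\le\Lambda(n)\le a_{m'}+O(1).
\]
Thus $\rho=a/\ell$, and $\Lambda(n)=O(\log n)$ if $a=0$. The excursions of
$\G^*$ are those of $\G$ read backward, with the same probabilities, so $a_m$
and $\ell$ are the same for both machines.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
Condition on the path up to the first entry into a bottom component $K$. As in
(a) above, $\Lambda(n)=\sum_K\Pr(K)\Lambda_K(n)+O(1)$. Now apply
Theorem~\ref{thm:main} to each $K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:normal}]
Split each transition that shows two symbols into two transitions. Merge each
stretch of silent transitions with the next transition that shows a symbol, and
discard the states that are no longer entered. The two-sided sequence of
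symbols is unchanged. So, as in Proposition~\ref{pro:rate}(a), leakage changes
by $O(1)$ in either direction of time. It remains to create markers.

\emph{Classes.} The supports of the matrices $M_u$ form a finite semigroup $S$
of relations on $Q_H$. By strong connectivity, any two states are related by
some element of $S$, so $S$ contains a nonempty idempotent. Choose one, say the
support $e$ of $M_w$, that is minimal in the sense that $eSe$ contains no other
nonempty idempotent. Let $R=\{p:p\,e\,p\}$. If $s\in eSe$ and $q\,s\,q$, then
the idempotent power of $s$ is nonempty, and so equals $e$. Consequently,
\begin{equation}\label{eq:power}
q\,s\,q'\ \Rightarrow\ q\,e\,q',\qquad q'\,s\,q\ \Rightarrow\ q'\,e\,q .
\end{equation}
For any $p,q\in R$, there is $t\in eSe$ with $q\,t\,p$. We draw three
conclusions.
\begin{enumerate}
\item The relation $e$ is an equivalence on $R$. Only symmetry needs proof. If
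$p\,e\,q$, then $q\,t\,q$, so $q\,e\,p$ by (\ref{eq:power}).
\item If $s\in eSe$ and $p\,s\,q$ with $p,q\in R$, then, given $s$, the classes
of $p$ and $q$ determine each other. Indeed, if also $p\,s\,q'$, apply
(\ref{eq:power}) to $ts$ at $q$. If also $p'\,s\,q$, apply it to $st$ at $p$.
\item The state $p$ reached after the first half of an occurrence of $ww$ lies
in $R$. Since $e$ is idempotent and $Q_H$ is finite, every pair in $e$ factors
through $R$. So $r\,e\,p\,e\,r'$ for some $r,r'\in R$. Then $r'\,e\,r$ by the
first conclusion, and hence $p\,e\,p$.
\end{enumerate}
If there is only one class, factoring through $R$ shows that $w$ is a marker.

\emph{Labels.} Label the last symbol of each occurrence of $ww$ with the class
of the state in its middle. Do the same for $L$, with its own word. The labels
can be computed by a machine $\G_1$ that remembers a fixed number of each
agent's most recent symbols, along with the states that followed them. We keep
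only the states of $\G_1$ that occur on two-sided infinite paths, so that
$\G_1$ is strongly connected.

By the second conclusion, given $H$'s unlabeled view, two of its labels at
distance at least $2|w|$ determine each other. So boundedly many labels
determine all the others, in either direction of time. The same holds for $L$.
Labeling therefore changes both leakages by $O(1)$.

\emph{The machine $\G_1$ has markers.} Apply the construction of classes to
$\G_1$, obtaining $w_1$, $e_1$, and $R_1$. Let $p,q\in R_1$. Take a closed path
at $q$ whose $H$-word $z$ has the form $w_1z'w_1$ and contains $w^8$ when the
labels are erased. After replacing $z$ by a power, we may assume that the
support of $M_z$ is $e_1$. Then there are closed paths showing $z$ at both $p$
and $q$.

Project these paths to the unlabeled machine. They have the same labels, so the
state of the first after the fourth copy of $w$ is in the same class as the
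state of the second after the fifth. We can thus switch from the first path to
the second during the fifth copy. The resulting path still has the labels of
$z$, since those whose middles lie in the new segment are determined by the
first label of $w^8$. Continue with a closed path at $q$ that ends by showing
$w_1$ and shows enough symbols to overwrite both memories. We obtain paths of
$\G_1$ from $p$ to $q$ and from $q$ to $q$ with the same $H$-word. By the second
conclusion, $p$ and $q$ are in the same class. So $w_1$ is a marker. The
argument for $L$ is the same.

Finally, suppose that $w$ is a marker and that $awa'$ can occur, where $a$ and
$a'$ are symbols. Any two paths showing $awa'$ can be spliced across $w$. Hence
$awa'$, read backward, is a marker for the reversal.
\end{proof}

\section{Proofs for Section~\ref{sec:zero}}

Let $\alpha$ and $\beta=1-\alpha$ be the stationary frequencies of $H$-steps
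and $L$-steps. We often use the following fact. Conditional on an agent's view
beginning with any given word of length $m$, the expected time needed to show
that word is at most $Cm$. To see this, condition also on the state after each
of its symbols. Each waiting time then has one of finitely many distributions,
all of finite mean.

\subsection{Forgetting}

\begin{lemma}\label{lem:forget}
There is $\theta<1$ such that the following hold for $H$, and likewise for $L$.
\begin{itemize}
\item[(a)] If $u$ contains $j\ge2$ disjoint copies of the marker, then the
nonzero rows of $M_u$ are proportional, up to factors $\exp(O(\theta^j))$.
\item[(b)] Suppose that a path ends in $q$ and shows $x$ to $H$. If it has at
most $r$ steps, or shows the whole marker in its last $r$ steps, then
$\lambda(xx')\ge c^{r+1}\lambda(x)P_q(x')$ for all $x'$.
\end{itemize}
\end{lemma}

\begin{proof}
After the first symbol, the machine is in $Q_H$. The matrix of the marker maps
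each nonnegative vector on $Q_H$ either to zero or to a vector with a fixed
support and with boundedly related entries. By Birkhoff's theorem, a
nonnegative matrix never expands Hilbert's projective metric, and it contracts
the metric strictly if its image has finite diameter. This gives (a).

For (b), the state of the path just after the marker has conditional
probability at least $c$ under $\lambda$, given the symbols up to there. The
rest of the path has probability at least $c^r$. For a short path, use
(\ref{eq:sub}) and follow the whole path.
\end{proof}

We use (a) in two ways. First, if $x$ ends with $u$ and $P_q(u)>0$, then
\begin{equation}\label{eq:predict}
\frac{P_q(ux')}{P_q(u)}=\exp(O(\theta^j))\,\frac{\lambda(xx')}{\lambda(x)}
\qquad\text{for all }x'.
\end{equation}
Second, given one agent's view, the conditional law of a stretch of the run
depends only up to $O(\theta^j)$, in total variation, on the symbols and steps
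that are separated from it by $j$ of that agent's markers. We call this
\emph{locality}. Note that $m$ consecutive symbols contain at least $cm$
disjoint markers, except with probability $Ce^{-cm}$.

\subsection{Uncorrelated Statistics and a Martingale}

Consider the stationary two-sided run. A quantity is \emph{negligible} in $r$
if it is $O(r^{-a})$ for every $a$. A random variable $\xi$ is \emph{tame} if,
for every finite $\nu$, it lies in $\mathrm L^\nu$ and is approximated there,
with error negligible in $r$, by a function of steps $-r,\dots,r$. We write
$\xi_i$ for its shift by $i$ steps. A \emph{coboundary} is a variable
$\chi_0-\chi_{-1}$ with $\chi$ tame.

By Gordin's construction, a tame variable of mean zero is the sum of a tame
martingale difference and a coboundary. (For a periodic chain, the terms of the
construction are grouped by periods.) Its partial sums of length $k$ therefore
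have $\mathrm L^\nu$ norm $O(\sqrt k)$, and they obey the usual maximal
inequalities and joint central limit theorem. For tame $\xi$ and $\eta$ of mean
zero, the limit
\[
\langle\xi,\eta\rangle=\lim_{k\to\infty}\frac1k\,
\E\Big[\sum_{i=1}^k\xi_i\sum_{i=1}^k\eta_i\Big]
\]
exists, and $\langle\xi,\xi\rangle=0$ exactly when $\xi$ is a coboundary.

An \emph{$H$-statistic} is a variable that vanishes unless step 0 is an
$H$-step, and is then a function of $H$'s two-sided view centered at that step.
We require that it be approximated in every $\mathrm L^\nu$, with error
negligible in $r$, by a function of the $2r+1$ central symbols. Such a variable
is tame. We define $L$-statistics similarly.

\begin{lemma}\label{lem:orth}
If $\xi$ is an $H$-statistic and $\eta$ is an $L$-statistic, both of mean zero,
then $\langle\xi,\eta\rangle=0$.
\end{lemma}

\begin{proof}
Suppose not. By approximation, we may assume that each statistic depends on
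finitely many symbols. Start the machine in a fixed state, and let
$m=\lfloor N^{2/3}\rfloor$ and $k=\lfloor N^{1/3}\rfloor$. For $1\le j\le k$,
let $F_j$ be the sign of the sum of $\xi$ over the symbols of $X$ numbered
between $2j\alpha m$ and $(2j+1)\alpha m$. Define $F'_j$ similarly, using
$\eta$, $Y$, and $\beta$.

With probability tending to one, the numbers of symbols shown by times $2jm$
and $(2j+1)m$ are within $N^{0.55}$ of these nominal values. By the maximal
inequality, each of our sums differs from the sum over that time interval by
$o(\sqrt m)$ in probability, uniformly in $j$. The normalized sums thus
converge to correlated Gaussians, so $I(F_j;F'_j)\ge c$ for large $N$.

The $F_j$ depend on stretches of a finite Markov chain that are $\Omega(m)$
symbols apart, and the start state fixes the periodic phase. Their joint law is
therefore within $Cke^{-cm}$ of the product of their laws. Hence
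\[
\Lambda(4N)\ge\Ent(F_1,\dots,F_k)-\sum_j\Ent(F_j\mid F'_j)\ge ck-o(1).
\]
This contradicts Proposition~\ref{pro:rate}(b).
\end{proof}

Let $\F^L_i$ be generated by the steps up to time $i$ together with \emph{all}
later symbols shown to $L$. Define $\F^H_i$ similarly. The next lemma corrects
the difference between the agents' symbol counts so that it has no drift, even
if either view is known in advance.

\begin{lemma}\label{lem:clock}
There are an $H$-statistic $\phi$ and an $L$-statistic $\psi$, both of mean 1,
and tame variables $\mu$ and $\mu'$, such that $(\mu_i)$ is a martingale
difference sequence for $(\F^L_i)$, $(\mu'_i)$ is one for $(\F^H_i)$, and each
of $\mu$ and $\mu'$ differs from $\phi-\psi$ by a coboundary.
\end{lemma}

\begin{proof}
Divide time into blocks, each ending with an $L$-step. Let $\xi$ be tame and of
mean zero. Define $\Pi_L\xi$, at the last step of a block, as the conditional
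expectation of the sum of $\xi$ over that block, given $L$'s view. At other
steps it is zero. By locality, $\Pi_L\xi$ is an $L$-statistic, and it has mean
zero. Define $\Pi_H$ similarly.

Put $\tilde\xi=\xi-\Pi_L\xi$, let $t_m$ be the time of the $m$th $L$-step after
time 0, and set
\[
\chi=\lim_{m\to\infty}\Big(\E\Big[\sum_{i=-m}^{t_m}\tilde\xi_i\ \Big|\ \F^L_0\Big]
-\sum_{i=-m}^{0}\tilde\xi_i\Big).
\]
A term with $i\le0$ contributes an amount negligible in $|i|$, by tameness. The
sum of $\tilde\xi$ over a whole block has conditional mean zero given $L$'s
view, so by locality the $m$th block contributes an amount negligible in $m$.
Thus the limit exists in every $\mathrm L^\nu$. Truncating the series and using
locality again shows that $\chi$ is tame. Now $\tilde\xi_1+\chi_1-\chi_0$ is a
limit of variables $\E[V\mid\F^L_1]-\E[V\mid\F^L_0]$. So $\tilde\xi$ is, up to
a coboundary, a tame martingale difference for $(\F^L_i)$.

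Let $\eta$ be an $L$-statistic of mean zero. Its sum over $k$ steps differs by
$o(\sqrt k)$ in $\mathrm L^2$ from its sum over the next
$\lfloor\beta k\rfloor$ symbols of $L$, which is $\F^L_0$-measurable. Hence
$\langle\tilde\xi,\eta\rangle=0$. If $\xi$ is an $H$-statistic, then taking
$\eta=\Pi_L\xi$ and using Lemma~\ref{lem:orth} gives
$\langle\eta,\eta\rangle=\langle\xi,\eta\rangle=0$. In that case $\Pi_L\xi$ is
a coboundary, so $\xi$ itself is a martingale difference for $(\F^L_i)$, up to
a coboundary.

Let $1_H$ and $1_L$ indicate the type of step 0. Put
\[
\zeta=\frac{1_H}{\alpha}-\frac{1_L}{\beta},\qquad
\phi=\frac{1_H}{\alpha}-\Pi_H\zeta,\qquad
\psi=\frac{1_L}{\beta}+\Pi_L\zeta .
\]
Then $\phi-\psi=(\zeta-\Pi_L\zeta)-\Pi_H\zeta$. We have shown that both terms
are martingale differences for $(\F^L_i)$ up to coboundaries, which gives
$\mu$. Exchanging the agents gives $\mu'$.
\end{proof}

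\subsection{The Bound on Alignments}

\begin{proof}[Proof of Proposition~\ref{pro:flux}]
A \emph{pattern} is a word in which some symbols are wildcards. We extend $P_q$
and $\lambda$ to patterns, and (\ref{eq:sub}) still holds. Fix a state $q_0$.
We first show that, for patterns $u$ and $v$ of length at most $m$, and for
$J\ge Cm$,
\begin{equation}\label{eq:pattern}
P_{q_0}(u,v)\le CJ\lambda(u)\lambda(v)+Ce^{-cJ}.
\end{equation}

Let a \emph{round} start at $q_0$ and end at the first return to $q_0$ by which
both agents have seen a symbol. Take a two-sided sequence of independent
rounds. Let $N_i$ count the symbols of $H$ in round $i$ at which a match of $u$
begins. Let $F_i$ be $N_i$ minus $\lambda(u)$ times the number of $H$'s symbols
in that round. Define $N'_i$ and $F'_i$ similarly for $v$. The variables $F_0$
and $F'_j$ have mean zero, and they are independent if $|j|>m$. So
Lemma~\ref{lem:orth} says that $\sum_{|j|\le m}\E[F_0F'_j]=0$. Expanding this
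and dropping nonnegative terms gives
\[
P_{q_0}(u,v)\le\E[N_0N'_0]\le\lambda(v)\E[N_0V]+\lambda(u)\E[N'_0V],
\]
where $V$ is the total length of rounds $-m,\dots,m$. Since $N_0\le V$ and
round lengths have exponential tails,
\[
\E[N_0V]\le J\,\E N_0+\E[V^2;V>J]\le CJ\lambda(u)+Ce^{-cJ}.
\]
The other term is similar. This proves (\ref{eq:pattern}).

Now fix $x$, $y$, and $b$ with $T=T_b(x,y)>0$. Take $k$ paths counted by $T$,
each with its marked copies of $x$ and $y$. Join them into one path from $q_0$,
using fixed connecting paths of length at most $|Q|$. The marked paths so
obtained have total probability at least $(cT)^k$.

Classify them by the lengths of the connectors and by the number of unmarked
symbols of $H$ just before each copy of $x$. These data also determine the
number of unmarked symbols just before each copy of $y$, because the slack at
each end of a piece is exactly $b$. There are at most $(C(b+1))^k$ classes.
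Within a class, distinct marked paths are distinct paths of the same length,
and all of them match the same patterns $u$ and $v$, with wildcards at the
unmarked places. So for some class,
\[
P_{q_0}(u,v)\ge\Big(\frac{cT}{b+1}\Big)^k,\qquad
\lambda(u)\lambda(v)\le\big(C\lambda(x)\lambda(y)\big)^k .
\]
Apply (\ref{eq:pattern}) with $J=Ak$. Choose $A$, depending on $x$, $y$, and
$b$, so large that the last term is exponentially smaller than the left side.
Taking $k$th roots and letting $k\to\infty$ gives
$T\le C(b+1)\lambda(x)\lambda(y)$, where $C$ does not depend on $x$, $y$, or
$b$. Finally, $T_b\ge\pi(p)t^b_p$ and $t^0_p\ge\Gamma_{pq}$.
\end{proof}

For a measure $P'$ on pairs of words of fixed lengths, write
\[
\|P'\|^2=\sum_{x,y}\frac{P'(x,y)^2}{\lambda(x)\lambda(y)} .
\]
Mutual information is at most the relative entropy of the joint law with
respect to $\lambda\times\lambda$. So if the law of $(X^s,Y^t)$ is a sum of
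measures $P^{(j)}$ with masses $m_j$, then convexity and Jensen's inequality
give
\begin{equation}\label{eq:mix}
I(X^s;Y^t)\le\sum_jm_j\log\big(\|P^{(j)}\|^2/m_j^2\big).
\end{equation}
In particular, the information is $O(1)$ if $\|P^{(j)}\|^2\le C^{j+1}$ and
$m_j\le C2^{-cj}$.

Call $(s,t)$ \emph{$N$-central} if $\alpha N/4\le s\le\alpha N/2$ and
$|t-\beta s/\alpha|\le\sqrt N$. For large $N$ there are at least $cN^{3/2}$
such pairs, and they satisfy $s+t\le N$ and $\min(s,t)\ge cN$. The \emph{delay}
$B$ is the least $b$ such that the first $s+t+b$ steps show both $X^s$ and
$Y^t$. For central pairs, $\E B\le C\sqrt N$.

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
Let $(s,t)$ be $N$-central, and let $P'$ be the law of $(X^s,Y^t)$ from the
start state $p$. Order two runs that show $(x,y)$ by their delays. This gives
$P'(x,y)^2\le2\sum_b\Pr(x,y,B=b)\,t^b_p(x,y)$. By Proposition~\ref{pro:flux},
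$\|P'\|^2\le C\,\E(B+1)\le C\sqrt N$. Now use (\ref{eq:mix}) with a single
term, and the monotonicity of mutual information.
\end{proof}

We also need to transfer estimates from single runs to forks. Fix $p$, $k$, and
$d$. Let $\mathcal E$ be a property of $(\gamma,v)$, in the notation of
Definition~\ref{dfn:fork}. Let $\Pr_p(\mathcal E)$ be its probability when
$\gamma$ consists of the first $k$ steps from $p$ and $v$ consists of $L$'s
next $d$ symbols. Then
\begin{equation}\label{eq:transfer}
\text{the forks of gap $d$ satisfying $\mathcal E$ have weight at most }
C(d+1)\,{\Pr}_p(\mathcal E).
\end{equation}
Indeed, fix $(\gamma,v)$, which determines $x$, $y$, and $u$. By the bound on
waiting times and Markov's inequality,
$\sum_{\gamma'}P(\gamma')P_{q'}(u)\le2t^b_p(x,y)$ for some $b\le C(d+1)$. Now
apply Proposition~\ref{pro:flux}. The same bound holds for properties of
$(\gamma',u)$. In particular, $W_{p,k}(d)\le C(d+1)$.

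\subsection{Confined Machines}

\begin{proof}[Proof of Proposition~\ref{pro:confined}]
Run the machine for $k$ steps from $p$. Let $z=(s,t,q)$ record the numbers of
symbols shown and the state reached. Extend the two views to words $x$ and $y$
of length $k$, using two \emph{independent} continuations from $q$. The
probability of $(x,y,z)$ is $\lambda(x)\lambda(y)f_z$, where
\[
f_z=\frac{\Gamma_{pq}(x_{\le s},y_{\le t})\,P_q(x_{>s})\,P_q(y_{>t})}
{\lambda(x)\lambda(y)} .
\]
Call $z$ \emph{$\delta$-regular} for $(x,y)$ if
\[
\lambda(x)\ge\delta\lambda(x_{\le s})P_q(x_{>s})\quad\text{and}\quad
\lambda(y)\ge\delta\lambda(y_{\le t})P_q(y_{>t}).
\]
The time since each agent's last complete marker began has an exponential tail.
So by Lemma~\ref{lem:forget}(b), the true $z$ is $\delta$-regular except with
probability $C\delta^c$.

Let $\E_\lambda$ denote expectation under $\lambda\times\lambda$. Suppose that
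$z$ and $z'=(s',t',q')$ are $\delta$-regular and $s-s'=d\ge0$. In $f_zf_{z'}$,
use the first regularity inequality for $z$ and the second for $z'$. Then
multiply by $\lambda(x)\lambda(y)$ and sum over $x_{>s}$ and $y_{>t'}$. What
remains is $\delta^{-2}$ times a sum of weights of forks. Thus
\begin{equation}\label{eq:pairs}
\E_\lambda\sum_{\substack{z,z'\ \delta\text{-regular}\\|s-s'|=d}}f_zf_{z'}
\le2\delta^{-2}W_{p,k}(d).
\end{equation}

Split the law of $(x,y)$ according to the least $j\ge0$ for which the true $z$
is $2^{-j}$-regular. Summing (\ref{eq:pairs}) over $d$ gives
$\|P^{(j)}\|^2\le C4^j$, and $m_j\le C2^{-cj}$. By (\ref{eq:mix}), the mutual
information of $x$ and $y$ is bounded, uniformly in $k$. If $k$ is a large
multiple of $n$, then both agents see $n$ symbols within $k$ steps, except with
exponentially small probability. Hence $\Lambda(n)$ is bounded.

For the second claim, let $V$ be the sum of $f_z$ over the $\delta$-regular $z$
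for which
$\Gamma_{pq}(x_{\le s},y_{\le t})\le\epsilon\lambda(x_{\le s})\lambda(y_{\le t})$.
Then $\Pr(g\le\epsilon)\le\E_\lambda V+C\delta^c$, and $\E_\lambda V\le1$. Each
term of $V$ is at most $\epsilon\delta^{-2}$. Use this for pairs with
$|s-s'|\le D$, and use (\ref{eq:pairs}) for the others. We get
\[
(\E_\lambda V)^2\le\E_\lambda V^2\le C\delta^{-2}(D\epsilon+D^{-2}).
\]
For $\epsilon<1$, take $D=\epsilon^{-1/3}$ and $\delta=\epsilon^{1/6}$. This
proves the claim for $\G$. Reversing a path changes its probability and its
value of $g$ by bounded factors, so the claim holds for $\G^*$ too.
\end{proof}

\subsection{Spreading Machines}

\begin{proof}[Proof of Proposition~\ref{pro:spreading}]
Take $\phi,\psi,\mu,\mu'$ from Lemma~\ref{lem:clock}. Put
\[
\sigma^2=\langle\phi-\psi,\phi-\psi\rangle=\E\mu^2=\E\mu'^2,\qquad
\kappa=1/\alpha+1/\beta\ge4 .
\]

\emph{Step 1: measuring the gap.}
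For a finite word $x$, let $\Phi(x)$ be the sum, over its symbols, of the
approximation to $\phi$ that uses the largest centered window inside $x$.
Define $\Psi(y)$ similarly, and associate with a fork the number
$D=\Phi(x)-\Psi(y)$. It is a function of $(\gamma,v)$, and also a function of
$(\gamma',u)$.

Regard a run from $p$ as the stationary run conditioned to be in $p$ at time 0.
The approximation errors are summable from both ends of a word, and $\psi$ has
mean $1/\beta$ per symbol. So when $(\gamma,v)$ is drawn as in
(\ref{eq:transfer}),
\begin{equation}\label{eq:read}
\sum_{j=1}^k\mu_j=D+\frac d\beta+O(\sqrt{d+1})
\end{equation}
in every $\mathrm L^\nu$, uniformly in $k$. When $(\gamma',u)$ is drawn in the
corresponding way, $\sum_{j\le k}\mu'_j=D-d/\alpha+O(\sqrt{d+1})$.

It follows that $\sigma>0$. Otherwise $\mu=\mu'=0$, so the events
$|D+d/\beta|>d/10$ and $|D-d/\alpha|>d/10$ have probabilities negligible in $d$
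in the respective experiments. Every fork of gap $d>0$ satisfies one of them.
By (\ref{eq:transfer}), the machine would be confined.

\emph{Step 2: a feedback process.}
Since $\G$ is spreading, we can choose $d$ as large as we like, together with
$p$ and $k_0$, so that $W_{p,k_0}(d)\ge d^{-3}$. Note that $k_0\ge d$. Until
Step 5, constants do not depend on these choices.

Draw a fork of length $k_0$ and gap $d$, with probability proportional to its
weight. Extend it in rounds, as long as its gap is positive. In each round,
draw the next step of $\gamma$ from its law at $q$, conditional on $L$'s view
beginning with $v$. Independently, draw the next step of $\gamma'$ from its law
at $q'$, conditional on $H$'s view beginning with $u$. Thus $\gamma$ either
removes the first symbol of $v$ or appends a symbol to $u$, and $\gamma'$ does
the opposite.

Let $q_1$ and $q'_1$ be the new states. Let $v^-$ and $u^-$ be what is left of
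$v$ and $u$ after the removals, and let $a$ and $a'$ be the symbols appended to
$u$ and $v$, which may be empty. From Definition~\ref{dfn:fork}, the ratio of
the new weight to the old is the probability of the round multiplied by
\begin{equation}\label{eq:corr}
\frac{P_{q'_1}(u^-a)\,\lambda(x)}{P_{q'_1}(u^-)\,\lambda(xa)}\cdot
\frac{P_{q_1}(v^-a')\,\lambda(y)}{P_{q_1}(v^-)\,\lambda(ya')} .
\end{equation}
By (\ref{eq:predict}), this factor is $\exp(O(\theta^j))$ if $u$ and $v$ each
contain $j\ge3$ disjoint markers.

\emph{Step 3: good forks.}
Let $d_i$ and $D_i$ be the gap and the value of $D$ after $i$ rounds. Write
$K=K_i=d+i$, so that $d_i\le K$. For $i\ge1$, let $r=\lceil K^{0.01}\rceil$.
Let $\hat\mu_i$ be an approximation to $\mu_{k_0+i}$ that is bounded by $r$ in
absolute value and depends only on the last $r$ steps of $\gamma$ and on $L$'s
next $r$ symbols. By tameness and locality, we can make the error negligible in
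$K$ in every $\mathrm L^\nu$. Define $\hat\mu'_i$ similarly for $\gamma'$.

The fork after $i$ rounds is \emph{good} if $\gamma$ satisfies the conditions
below and $\gamma'$ satisfies their counterparts, with $-1/\alpha$ in place of
$1/\beta$ in (G1).
\begin{itemize}
\item[(G1)] $\big|\sum_{j\le i}\hat\mu_j-(D_i-D_0)-(d_i-d)/\beta\big|
\le(d+d_i)/100+K^{0.1}$.
\item[(G2)] $\big|\sum_{j\le i}\hat\mu_j^2-\sigma^2i\big|\le K^{0.9}$, and
$\gamma$ has taken at least $\alpha i-K^{0.9}$ $H$-steps in these rounds.
\item[(G3)] If $d_i\ge K^{0.1}$, then $v$ contains at least $K^{0.05}$ disjoint
markers, and $|\E[\hat\mu_{i+1}\mid\gamma,v]|\le K^{-2}$.
\end{itemize}
The conditional expectation in (G3) is the same for an ordinary run as for the
feedback process. For fixed $i$ and $d_i$, these are properties of
$(\gamma,v)$. In an ordinary run, each fails with probability negligible in
$K$, uniformly in $k_0$ and $d_i$. For (G1), subtract two instances of
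(\ref{eq:read}) and use Markov's inequality with high moments. For (G2), use
the moment bounds for tame sums. For (G3), use the frequency of markers and the
identity $\E[\mu_{k_0+i+1}\mid\gamma,v]=0$.

Let $\tilde\mu_j$ and $\tilde\mu'_j$ be $\hat\mu_j$ and $\hat\mu'_j$ minus their
conditional means, given the preceding fork. Put
\[
Z_i=\kappa d+\sum_{j\le i}(\tilde\mu_j-\tilde\mu'_j),\qquad
V_i=\sum_{j\le i}\big((\tilde\mu_j)^2+(\tilde\mu'_j)^2\big).
\]
Stop the process at the first round $\tau$ at which the fork is not good or
$Z_i\le\kappa d/2+i^{0.2}$. For $i<\tau$, subtracting the two versions of (G1)
gives
\[
|Z_i-\kappa d_i|\le(d+d_i)/50+3K^{0.1}.
\]
For large $d$, this implies $K^{0.1}\le d_i\le Z_i$. So, inductively, (G3)
applies and the next round is well defined. Moreover, the product of the
factors (\ref{eq:corr}) up to any round $i\le\tau$ lies between $1/2$ and $2$.

A fork determines the whole history of the process. So the probability of
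reaching a given fork is within a factor of 2 of its weight divided by
$W_{p,k_0}(d)$. Sum (\ref{eq:transfer}) over the gaps $d_i\le K$, and use
$W_{p,k_0}(d)\ge K^{-3}$. For large $d$, we get
\begin{equation}\label{eq:bad}
\Pr(\tau=i\text{ and the fork is not good})\le K_i^{-10}.
\end{equation}

\emph{Step 4: survival.}
When stopped at $\tau$, both $Z_i$ and $Z_i^2-V_i$ are martingales; for the
latter we use the independence of the two moves. For large $d$ and $i\le\tau$,
the increments of $Z$ are at most $CK^{0.01}$ in absolute value, $Z_i$ is
positive, and $|V_i-2\sigma^2i|\le3K^{0.9}$.

Let $N\ge\kappa^2d^2$. Let $\tau'$ be the least of $\tau$, $N$, and the first
time that $Z_i\ge\sqrt N$. Optional stopping gives
\[
\Pr(Z_{\tau'}\ge\sqrt N)\le\kappa d/\sqrt N,\qquad
\E V_{\tau'}\le\E Z_{\tau'}^2\le2\sqrt N\,\kappa d .
\]
If $\tau>N$ and $Z_{\tau'}<\sqrt N$, then $\tau'=N$ and
$V_{\tau'}\ge\sigma^2N$. Hence
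\begin{equation}\label{eq:tail}
\Pr(\tau>N)\le Cd/\sqrt N .
\end{equation}
This bound is trivial for smaller $N$. Since $Z_i\le CK^2$ always,
(\ref{eq:bad}) and (\ref{eq:tail}) give, for large $d$,
\[
\E Z_\tau\le\frac{\kappa d}2+\E\tau^{0.2}+1
\le\frac{\kappa d}2+Cd^{0.4}\le\frac{3\kappa d}4 .
\]
By optional stopping, $\E[Z_N;\tau>N]\ge\kappa d/4$ for every $N$.

Let $Z^*$ be the maximum of $Z_i$ over $i\le\min(\tau,N)$. By Doob's inequality
and (\ref{eq:tail}), for $N\ge d^2$,
\[
\E(Z^*)^2\le4\big(\kappa^2d^2+\E V_{\min(\tau,N)}\big)\le Cd\sqrt N .
\]
So $\E[Z^*;Z^*>A_0\sqrt N]\le Cd/A_0$, which is at most $\kappa d/8$ for a
suitable constant $A_0$. It follows that
\begin{equation}\label{eq:survive}
\Pr\big(\tau>N,\ Z^*\le A_0\sqrt N\big)\ge\frac{\kappa d}{8A_0\sqrt N}.
\end{equation}

\emph{Step 5: from forks to double covers.}
Fix $d$, $p$, and $k_0$, and let $N$ be large. On the event in
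(\ref{eq:survive}), condition (G2) shows that $|x|$ takes every value $s$ with
$k_0<s\le\alpha N/2$. For each such $s$, consider the forks at which $|x|$
first equals $s$, before time $\min(\tau,N+1)$ and with gap at most
$A_0\sqrt N$. By (\ref{eq:survive}), they have total weight at least
$c/\sqrt N$.

Take one such fork, of weight $\omega$, and an integer $0\le j\le\sqrt N$.
Extend both paths to $b$-covers of $(x,yy')$, where $y'$ ranges over all words
of length $j$. Each path has at least $b$ further steps available. Suppose that
$b\ge A\sqrt N$, with $A$ large. By the bound on waiting times and by
(\ref{eq:predict}), the extensions of $\gamma$ have probability at least
\[
\tfrac12P_q(vy')\ge\tfrac14P_q(v)\,\lambda(yy')/\lambda(y).
\]
The extensions of $\gamma'$, summed over $y'$, have probability at least
$\frac12P_{q'}(u)$. So these double covers have total weight at least
$\omega/8$.

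Their size is at most $2(k_0+N)+\sqrt N\le3N$. They are $k_0$-separated,
because the gap is positive from time $k_0$ until $\gamma$ has shown all of
$x$. None is counted twice, because the fork can be recovered by cutting both
paths at that moment. Summing over $s$ and $j$ gives total weight at least
$cN\cdot\sqrt N\cdot N^{-1/2}=cN$.
\end{proof}

\subsection{The Characterization}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
If $\G$ is confined, then its leakage is bounded by
Proposition~\ref{pro:confined}. Two cases remain.

\medskip\noindent\emph{Case 1: $\G^*$ is spreading.}
Apply Proposition~\ref{pro:spreading} to $\G^*$, obtaining $p$, $k_0$, and $A$,
and let $b\ge A\sqrt N$. Read a $k_0$-separated double $b$-cover of $\G^*$
backward, so that both of its paths end at $p$. Follow it by any double
$b$-cover of $\G$ from $p$ of size at most $N$. The result is a pair of marked
paths counted by $T_b(x,y)^2$, where $x$ and $y$ are the concatenated words. By
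(\ref{eq:sub}), its contribution to $T_b(x,y)^2/(\lambda(x)\lambda(y))$ is at
least $c$ times the product of the two weights.

By separation, the junction occurs within $k_0$ steps of the first time that
the two paths are at the same positive position of $x$. So each result arises
at most $k_0+1$ times. Hence
\[
cN\sum_{|x|+|y|\le N}\frac{t^b_p(x,y)^2}{\lambda(x)\lambda(y)}
\le\sum_{|x|+|y|\le4N}\frac{T_b(x,y)^2}{\lambda(x)\lambda(y)}\le CNb^3 .
\]
The last step uses Proposition~\ref{pro:flux}, and the fact that $T_b$ sums to
at most $(b+1)^2$ over the pairs of any one size.

Let $b_j=2^j\lceil A\sqrt N\rceil$. Multiply the inequality for $b_j$ by
$16^{-j}/N$, sum over $j\ge0$, and average over the $N$-central pairs. We find
a central pair $(s,t)$ such that, on words of these lengths,
$\|t^{b_j}_p\|^2\le C16^j$ for all $j$. Split the law of $(X^s,Y^t)$ from $p$
according to the least $j$ for which the delay is at most $b_j$. Then
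$P^{(j)}\le t^{b_j}_p$, and $m_j\le C2^{-j}$ by Markov's inequality. By
(\ref{eq:mix}), $I(X^s;Y^t)\le C$. Since $\min(s,t)\ge cN$, leakage from $p$ is
bounded. By Proposition~\ref{pro:rate}(a), so is $\Lambda_\G$.

\medskip\noindent\emph{Case 2: $\G$ is spreading and $\G^*$ is confined.}
By Corollary~\ref{cor:upper}, only the lower bound is needed. We first show
that, for every state $q$ and all large $n$, there is an event $\mathcal A_q$,
determined by $(X^{4n},Y^{4n})$, such that
\begin{equation}\label{eq:event}
{\Pr}_q(\mathcal A_q)\ge c,\qquad
(\lambda\times\lambda)(\mathcal A_q)\le C/\sqrt n .
\end{equation}

Take $p$, $k_0$, and $A$ from Proposition~\ref{pro:spreading}, and put
$b=\lceil A\sqrt n\rceil$. By Proposition~\ref{pro:confined} applied to $\G^*$,
a random path of any length from $q$ has $\E g\ge c$. Append a fixed path from
its last state to $p$, and sum over the lengths. This gives
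\[
\sum_{|x|+|y|\le n}\frac{\Gamma_{qp}(x,y)^2}{\lambda(x)\lambda(y)}\ge cn .
\]
Follow each pair of paths counted here by a $k_0$-separated double $b$-cover
from $p$. The junction is within $k_0$ steps of the last meeting at a position
before the end of the concatenated $H$-word. So each result again arises
boundedly often, and
\[
\sum_{|x|+|y|\le4n}\frac{t^b_q(x,y)^2}{\lambda(x)\lambda(y)}\ge cn^2 .
\]
Over the same range, $\sum t^b_q\le(4n+1)(b+1)\le Cn^{3/2}$, and
$t^b_q(x,y)\le C\sqrt n\,\lambda(x)\lambda(y)$. Let $\mathcal S$ be the set of
pairs in this range with $t^b_q(x,y)\ge c_1\sqrt n\,\lambda(x)\lambda(y)$. If
$c_1$ is small enough, then
\[
\sum_{\mathcal S}t^b_q(x,y)\ge cn^{3/2},\qquad
\sum_{\mathcal S}\lambda(x)\lambda(y)\le Cn .
\]

Let $V$ count the pairs in $\mathcal S$ that are prefixes of $(X,Y)$. In a run
from $q$, $V$ is at least the number of pairs in $\mathcal S$ for which an
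initial segment of the run is a $b$-cover. That number is at most
$(4n+1)(b+1)$, and its mean is at least $cn^{3/2}$. So for small $c_2$, the
event $\mathcal A_q=\{V\ge c_2n^{3/2}\}$ has probability at least $c$. Under
$\lambda\times\lambda$, the mean of $V$ is at most $Cn$, and Markov's inequality
completes the proof of (\ref{eq:event}).

It remains to amplify the constant probability. Let $q_0$ be the start state,
and put
\[
h_n=\frac{P_{q_0}(X^n,Y^n)}{\lambda(X^n)\lambda(Y^n)},\qquad
\Delta_n=\big(\tfrac12\log n-\log h_n\big)_+ .
\]
By (\ref{eq:sub}), $\Lambda(n)\ge\frac12\log n-\E\Delta_n-C$. Fix an integer
$J$ so large that both agents see $n$ symbols in the first $Jn$ steps, except
with probability $Ce^{-cn}$. Let $\gamma$ be the path formed by these steps,
let $q$ be its last state, and put $n'=(J+4)n$. Let $\mathcal A$ be the event
that the views after $\gamma$ lie in $\mathcal A_q$. Then
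$\Pr(\mathcal A\mid\gamma)\ge c$.

Let $x'$ and $y'$ be the parts of $X^{n'}$ and $Y^{n'}$ that come after
$\gamma$; each has length at least $4n$. Put
$h'=P_q(x',y')/(\lambda(x')\lambda(y'))$. By (\ref{eq:sub}),
$h_{n'}\ge c\,g(\gamma)h'$. Using this inequality on $\mathcal A$, and
comparing $h_{n'}$ with $h_n$ off $\mathcal A$, we get
\[
\Delta_{n'}\le1_{\mathcal A^c}\Delta_n+\Big(\log\frac{h_n}{h_{n'}}\Big)_+
+\Big(\log\frac1{g(\gamma)}\Big)_+
+1_{\mathcal A}\Big(\log\frac{\sqrt n}{h'}\Big)_++C .
\]
The second term has bounded mean because $\E[h_n/h_{n'}]\le1$. The third has
bounded mean by Proposition~\ref{pro:confined}. So does the fourth, since
(\ref{eq:event}) gives
\[
\Pr\big(\mathcal A,\ h'\le2^{-a}\sqrt n\ \big|\ \gamma\big)
\le2^{-a}\sqrt n\,(\lambda\times\lambda)(\mathcal A_q)\le C2^{-a}.
\]

Finally, $\gamma$ determines $\Delta_n$ outside an event of exponentially small
probability. That event contributes $o(1)$ to $\E\Delta_n$, because
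$\E[1/h_n]\le1$. Therefore
\[
\E\Delta_{(J+4)n}\le(1-c)\,\E\Delta_n+C
\]
for all large $n$. So $\E\Delta_n$ is bounded along the powers of $J+4$. Since
$\Lambda$ is nondecreasing, $\Lambda(n)\ge\frac12\log n-O(1)$ for all $n$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Arratia, R. (1979). \emph{Coalescing Brownian Motions on the Line}.
Ph.D. thesis, University of Wisconsin--Madison.
\item Biondi, F., A. Legay, B. F. Nielsen, P. Malacaria, and A. Wasowski
(2014). Information leakage of non-terminating processes. In \emph{Proc.\
FSTTCS}.
\item Birkhoff, G. (1957). Extensions of Jentzsch's theorem.
\emph{Transactions of the AMS 85}, 219--227.
\item Bolthausen, E. (1989). A note on the diffusion of directed polymers in a
random environment. \emph{Communications in Mathematical Physics 123},
529--534.
\item Clarke, B. S. and A. R. Barron (1990). Information-theoretic asymptotics
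of Bayes methods. \emph{IEEE Transactions on Information Theory 36}, 453--471.
\item Dobrushin, R. L. (1967). Shannon's theorems for channels with
synchronization errors. \emph{Problems of Information Transmission 3}(4).
\item Gordin, M. I. (1969). The central limit theorem for stationary processes.
\emph{Soviet Mathematics Doklady 10}, 1174--1176.
\item Halpern, J. Y. and K. R. O'Neill (2003). Secrecy in multiagent systems.
arXiv:cs/0307057.
\item Jeong, R. and F. Pernice (2026). The random subsequence model and uniform
codes for the deletion channel. arXiv:2604.07234.
\item Kaijser, T. (1975). A limit theorem for partially observed Markov chains.
\emph{Annals of Probability 3}, 677--696.
\item Mestel, D. (2019). Quantifying information flow in interactive systems.
In \emph{Proc.\ IEEE Computer Security Foundations Symposium}.
arXiv:1905.04332.
\item Millen, J. K. (1987). Covert channel capacity. In \emph{Proc.\ IEEE
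Symposium on Security and Privacy}.
\item Shannon, C. E. (1949). Communication theory of secrecy systems.
\emph{Bell System Technical Journal 28}, 656--715.
\item Wittbold, J. T. and D. M. Johnson (1990). Information flow in
nondeterministic systems. In \emph{Proc.\ IEEE Symposium on Security and
Privacy}.
\end{list}

\end{document}
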